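# Lower bounds for the Voronoi Depth median of partially observed Gaussian fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which of $n$ partially observed functions come first when they are ranked by the Voronoi Depth with simplicial integrand. The data are stationary Gaussian fields of Matérn type on a possibly non-convex Euclidean support. They are measured without noise through regular random windows, independent of the field, and the cells shrink faster than every power of $1/\log n$. The top of the ranking is governed by an *effective area* of the window, the exponential of a Rényi entropy of its weights. If incomplete windows have positive probability, then for every positive, Lipschitz, nondecreasing weight function the deepest sample function is inconsistent for the centre. If complete functions also occur with positive probability, the deepest of them has rank $n^{1-r+o_P(1)}$, with an explicit $r<1$. We also give a lower bound, with its exact constant, for every rule that selects a sample function. An unnormalized Voronoi Depth attains it when complete functions have positive probability.

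**Keywords:** functional median, incomplete functional data, integrated depth, Rényi entropy, small deviations.

## 1 Introduction

In this work, we establish limits on what can be gained by refining or reweighting the Partially Observed Voronoi Depth (POVD) of Cavazzutti et al. [2027]. This depth averages univariate depths over the cells in which a function has been measured. Its authors use it to choose a median among satellite images of Lake Victoria. As in the functional boxplot [Sun and Genton, 2011], *median* means the deepest member of the sample.

Integrated depths go back to Fraiman and Muniz [2001]. Their consistency was studied by Nagy et al. [2016], and for noisy discrete data by Nagy and Ferraty [2019]. Elías et al. [2023] adapted them to partial observation, with further theory in Elías and Nagy [2025]. Theorem 1 of Cavazzutti et al. [2027] concerns the convergence of the POVD to the corresponding population depth. After their Definition 2, they note that the number of observed cells may affect the variability of the POVD, and that favouring frequently observed regions mitigates the effect.

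Two improvements are therefore natural to ask for: consistency of the median, and a weight that removes the effect. We show that both fail for Gaussian fields of Matérn type with the simplicial integrand, under the conditions of Section 2.2.

1. **The ranking.** Each window $o$ has an effective area $A(o)$. If $A_*$ is its essential infimum and complete functions have positive probability, the deepest complete function has rank $n^{1-A_*/A(S)+o_P(1)}$ (Theorem 1).
2. **The weights.** If any data are missing with positive probability, then $A_*<A(S)$ for every nondecreasing weight function, and the median is inconsistent (Proposition 3 and Theorem 2). More accurate computation cannot help, because the exact population depth behaves in the same way.
3. **The best possible selection.** We find the exact asymptotic error of the most central of the $n$ functions. An unweighted depth that counts missing cells as zero attains it when complete functions have positive probability. Its median is consistent whenever any selection rule is (Theorem 3).

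For instance, suppose that 99% of the functions are complete and the others cover one of two halves of the support, chosen by a fair coin. Then $n^{1/2+o_P(1)}$ fragments are ranked above every complete function.

It is well known that poorly measured units tend to occupy the extremes of a ranking [Gelman and Price, 1999]. We know of no earlier result that quantifies this for functional depths, or shows that it survives the weighting.

Our proofs use small deviations, whose connection with the best of $n$ Gaussian paths is familiar from quantization [Dereich et al., 2003]. For weighted *quadratic* functionals, sharp logarithmic asymptotics follow from spectral theory [Widom, 1963; Nazarov and Petrova, 2023]. The closest result is Theorem 4.2 of Lifshits and Nazarov [2017], which gives our constant for the quadratic functional in dimension one. Bounds for $L_q$ norms of fields are in Lifshits et al. [2006]. The loss of depth, however, is bounded and non-convex, and we need a bound that is uniform over windows. Lemma 1 and Proposition 1 supply it.

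Section 2 fixes the setting, and Section 3 defines the effective area and the unnormalized depth. Section 4 contains the main results. Section 5 gives examples, including fixed tessellations, and Section 6 lists limitations.

## 2 Framework and definitions

Let $S\subset\mathbb R^d$ be the closure of a nonempty bounded open set, and let $\lambda$ be Lebesgue measure. The pairs $(X_i,O_i)$, $i\le n$, are independent copies of $(X,O)$. Here $X$ is a continuous random field with marginals $P_s$, and the *window* $O\subset S$ is a random compact set independent of $X$. Put $Q(s)=\Pr(s\in O)$. Unit $i$ is *complete* if $O_i=S$.

### 2.1 *Depths for partially observed data*

We use the univariate simplicial depth of Liu [1990], as do the simulations of Cavazzutti et al. [2027]:
$$D(u,R)=1-R((-\infty,u))^2-R((u,\infty))^2 .$$
The integrated depth and its partially observed version are
$$\mathrm{IFD}(x)=\frac1{\lambda(S)}\int_S D(x(s),P_s)\,ds,\qquad \mathrm{POIFD}(x,o)=\int_o D(x(s),P_s)\,w_\phi(s|o)\,ds,$$
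where $w_\phi(s|o)=\phi(Q(s))1_o(s)/\int_o\phi(Q)$. The default weight function $\phi$ is the identity.

Let $E_1,\dots,E_K$ be the cells of a Voronoi tessellation $\mathcal V$, with boundaries assigned so that the cells partition $S$. Unit $i$ is measured at finitely many locations in $O_i$. Let $J_i$ be the union of the cells that contain one of them. For $s\in J_i$, let $X_{i,\mathcal V}(s)$ be the average of the measurements of unit $i$ in the cell of $s$.

Let $P_{s,n,\mathcal V}$ be the empirical law of these averages over the units with $s\in J_i$, and let $Q_{\mathcal V}(s)$ be the proportion of such units. Written as an integral, the POVD of unit $i$ is
$$\mathrm{POVD}_i=\frac{\int_{J_i}D(X_{i,\mathcal V}(s),P_{s,n,\mathcal V})\,\phi(Q_{\mathcal V}(s))\,ds}{\int_{J_i}\phi(Q_{\mathcal V}(s))\,ds}.$$

Units are ranked by decreasing depth, with ties broken by index, and the median has rank one. The *design* consists of the windows, the tessellation and the locations. A *selection rule* is an index $\hat\imath$ that is a measurable function of the design and the restrictions $X_i|_{O_i}$, $i\le n$.

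### 2.2 *Assumptions*

The following conditions hold throughout Sections 3 and 4.

**A1:** $X$ is a centred stationary Gaussian field on $\mathbb R^d$ with unit variance and covariance $(2\pi)^{-d}\int e^{i\omega\cdot(s-s')}g(\omega)\,d\omega$. The even function $g$ is continuous and positive, and $g(\omega)\sim c_0|\omega|^{-2\alpha-d}$ at infinity, for some $c_0,\alpha>0$.

**A2:** There are positive constants $G,q_0,C_0,\gamma$ such that $Q\ge q_0$ on $S$ and, almost surely, $\lambda(O)\ge G$ and
$$\lambda\{s\in\mathbb R^d:\operatorname{dist}(s,\partial O\cup\partial S)\le t\}\le C_0t^\gamma,\qquad 0<t\le1 .$$

**A3:** $\phi:[0,1]\to[0,1]$ is Lipschitz, and positive on $(0,1]$.

**A4:** The design is independent of $(X_1,\dots,X_n)$. Every cell contained in $O_i$ holds a location of unit $i$. All cells have diameter at most $h_n$, where $h_n(\log n)^M\to0$ for every $M$.

Condition A1 covers every Matérn covariance, with smoothness $\alpha$. Condition A2 allows non-convex and disconnected windows, and fractal boundaries. Condition A4 allows $h_n=n^{-c}$ for any $c>0$.

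Let $\Phi$ be the standard normal distribution function, and put
$$\chi(z)=\int_0^ze^{-y^2/2}\,dy,\qquad L_w(x)=\int_S\chi(x(s))^2w(s)\,ds .$$
Under A1, $D(z,P_s)=2\Phi(z)(1-\Phi(z))=\frac12-\chi(z)^2/\pi$. Thus the integrated depth with a probability density $w$ as weight is $\frac12-L_w(x)/\pi$.

We measure the error of a selected function by its loss of depth on the whole support,
$$\Delta(x)=\frac12-\mathrm{IFD}(x)=\frac1{\pi\lambda(S)}\int_S\chi(x(s))^2\,ds .$$
A rule is *consistent* if $\Delta(X_{\hat\imath})\to0$ in probability. This asks only for convergence in measure to the centre $x=0$, so it is weaker than consistency in $L^2$.

## 3 Effective area and unnormalized Voronoi Depth

We use the constants
$$p=\frac d{2\alpha+d},\qquad \beta=\frac{1-p}p=\frac{2\alpha}d,$$
$$b=\frac1{2(2\pi)^d}\int_{\mathbb R^d}\log\big(1+c_0|\omega|^{-d/p}\big)\,d\omega,\qquad \kappa=\frac{2p}\pi(1-p)^\beta b^{1/p}.$$

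**Definition 1** (Effective area)**.** The effective area of a probability density $w$ on $S$ is
$$A(w)=\Big(\int_S w^p\Big)^{1/(1-p)} .$$

Its logarithm is the Rényi entropy of order $p$. If $w$ vanishes outside $o$, Hölder's inequality gives $A(w)\le\lambda(o)$, with equality for the uniform density on $o$. If $w\le M$, then $A(w)\ge1/M$.

A *weighting scheme* is a jointly measurable, uniformly bounded family of probability densities $w(\cdot|o)$, each vanishing outside $o$ and Riemann integrable on $\mathbb R^d$. It need only be defined for $o=S$ and for almost every window. We write
$$A(o)=A(w(\cdot|o)),\qquad A_*=\operatorname{ess\,inf}A(O)>0 .$$

The weights $w_\phi$ form such a scheme. Indeed, they are uniformly bounded by A2 and A3. Since $\lambda(\partial O)=0$, Fubini's theorem gives $\Pr(s\in\partial O)=0$ for almost every $s$, and $Q$ is continuous at every such point. Hence $w_\phi(\cdot|o)$ is continuous almost everywhere.

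**Definition 2** (Unnormalized Voronoi Depth)**.** The unnormalized depth of unit $i$ is
$$\mathrm{UVD}_i=\frac1{\lambda(S)}\int_{J_i}D(X_{i,\mathcal V}(s),P_{s,n,\mathcal V})\,ds .$$

It is computed from the same univariate depths as the POVD, and gives depth zero to the missing cells.

## 4 Theoretical properties of the depth ranking

### 4.1 *The probability of being very deep*

We use three elementary inequalities:
$$\chi(z)^2\le z^2,\qquad(\chi^2)''\le2,\qquad \chi'\ge1-\chi^2 .\tag{1}$$
The first two follow from $0<\chi'\le1$ and $\chi\chi''\le0$. For the third, write $\chi(z)^2$ as an integral over $[0,|z|]^2$ and restrict it to a quarter disc. This gives $\chi^2\ge\frac\pi2(1-\chi')$.

Let $H$ be the reproducing kernel Hilbert space of $X$, with norm $\|f\|_H^2=(2\pi)^{-d}\int|\hat f|^2/g$. It contains all smooth functions of compact support. For every nonzero $f\in H$,
$$X=Y+Zf,\qquad Z\sim N(0,\|f\|_H^{-2}),\qquad Z\text{ independent of }Y.\tag{2}$$
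To see this, let $W$ be the element of the Gaussian space of $X$ with $E[WX(s)]=f(s)$ for all $s$, and take $Z=W/\|f\|_H^2$.

For $t\ge0$, put
$$v(t)=(2\pi)^{-d}\int\frac{g(\omega)}{1+tg(\omega)}\,d\omega .$$
Our first step is an inequality of Cramér–Rao type, which needs no convexity of $\chi^2$.

**Lemma 1.** *Let $t>0$ and let $u:S\to[0,t]$ be measurable. Let $E_u$ denote expectation under the law with density proportional to $e^{-L_u(X)/2}$ with respect to the law of $X$. Then, for every $s\in S$,*
$$E_u\,\chi(X(s))^2\ge\frac{v(t)}{1+2v(t)} .$$

**Proof:** Write $v=v(t)$, and define $f$ by $\hat f(\omega)=e^{-i\omega\cdot s}g(\omega)/(1+tg(\omega))$. Fourier inversion and Plancherel's identity give
$$f(s)=v,\qquad \|f\|_H^2+t\|f\|_{L^2(\mathbb R^d)}^2=v .$$
Decompose $X$ as in (2). Under the tilted law, and given $Y$, the variable $Z$ has density proportional to $e^{-U}$, where
$$U(z)=\tfrac12\|f\|_H^2z^2+\tfrac12L_u(Y+zf).$$
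The second term is bounded and has bounded derivatives, so integration by parts produces no boundary terms. By (1), $U''\le\|f\|_H^2+\int_S uf^2\le v$. Hence
$$E_u[U'(Z)^2]=E_u[U''(Z)]\le v,\qquad E_u[\chi(X(s))U'(Z)]=v\,E_u\chi'(X(s)).$$
Put $m=E_u\chi(X(s))^2$. The Cauchy–Schwarz inequality and (1) yield
$$m\ge v\{E_u\chi'(X(s))\}^2\ge v\{2E_u\chi'(X(s))-1\}\ge v(1-2m).\qquad\square$$

**Proposition 1** (Small deviations of the depth)**.**

1. *For each $\eta\in(0,1)$ there is $C_\eta$ such that, for every bounded probability density $w$ on $S$ and every $\varepsilon>0$,*
$$\Pr\{L_w(X)/\pi\le\varepsilon\}\le C_\eta\exp\{-(1-\eta)A(w)(\kappa/\varepsilon)^{1/\beta}\}.$$
2. *If $w$, extended by zero, is also Riemann integrable, then as $\varepsilon\to0$,*
$$-\log\Pr\{L_w(X)/\pi\le\varepsilon\}\sim A(w)(\kappa/\varepsilon)^{1/\beta}.$$

**Proof:** Let $\Lambda_w(\tau)=-\log Ee^{-\tau L_w(X)/2}$ for $\tau>0$.

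*Step 1: a uniform lower bound on $\Lambda_w$.* We switch on the weight one level at a time. This interpolation is modelled on the relation between information and estimation error of Guo et al. [2005].

Put $u_t=\min(\tau w,t)=\int_0^t1\{\tau w>y\}\,dy$. By Fubini's theorem, $t\mapsto-\log Ee^{-L_{u_t}(X)/2}$ is absolutely continuous, with derivative
$$\frac12\int_{\{\tau w>t\}}E_{u_t}\chi(X(s))^2\,ds$$
almost everywhere. Integrating in $t$ and applying Lemma 1 gives
$$\Lambda_w(\tau)\ge\int_S\Psi(\tau w(s))\,ds,\qquad \Psi(y)=\frac12\int_0^y\frac{v(t)}{1+2v(t)}\,dt .$$

By A1, $g(\omega)\le C|\omega|^{-d/p}$. The substitution $\omega=y^{p/d}\omega'$ and dominated convergence show that
$$\frac12\int_0^yv(t)\,dt=\frac1{2(2\pi)^d}\int\log(1+yg(\omega))\,d\omega\sim by^p,\qquad y\to\infty .$$
Since $v(t)\to0$, also $\Psi(y)\sim by^p$. For each $\eta\in(0,1)$ there is therefore a constant $C'_\eta$, independent of $w$ and $\tau$, such that
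$$\Lambda_w(\tau)\ge(1-\eta)\,b\,\tau^p\int_S w^p-C'_\eta .\tag{3}$$

For $B,x>0$,
$$\sup_{\tau>0}\,(B\tau^p-\tau x/2)=(1-p)B^{1/(1-p)}(2p/x)^{1/\beta}.\tag{4}$$
At $B=b\int w^p$ and $x=\pi\varepsilon$, the right side equals $A(w)(\kappa/\varepsilon)^{1/\beta}$. Markov's inequality gives $\Pr\{L_w(X)\le x\}\le e^{\tau x/2-\Lambda_w(\tau)}$. Part 1 now follows from (3) and (4), after renaming $\eta$.

*Step 2: a matching upper bound.* We use the coherent state inequality of Berezin [1972] and Lieb [1973], and include its short derivation.

Since $w$ is Riemann integrable, there are smooth compactly supported functions $\rho\ge\sqrt w$ with $\int\rho^{2p}$ arbitrarily close to $\int w^p$. Let $T$ be the covariance operator of $\rho X$ on complex $L^2(\mathbb R^d)$. Denote its positive eigenvalues by $t_j$ and the orthonormal eigenfunctions by $e_j$. By (1) and the Karhunen–Loève expansion,
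$$\Lambda_w(\tau)\le-\log Ee^{-\frac\tau2\int\rho^2X^2}=\frac12\sum_j\log(1+\tau t_j).$$

Take a real, smooth, compactly supported $\vartheta$ with $\|\vartheta\|_2=1$, and put $\vartheta_{s,\omega}(y)=\vartheta(y-s)e^{i\omega\cdot y}$. Plancherel's identity and Bessel's inequality give
$$(2\pi)^{-d}\iint|\langle e_j,\vartheta_{s,\omega}\rangle|^2\,ds\,d\omega=1,\qquad\sum_j|\langle e_j,\vartheta_{s,\omega}\rangle|^2\le1 .$$
The function $t\mapsto\log(1+\tau t)$ is concave and vanishes at zero. Jensen's inequality therefore gives
$$\Lambda_w(\tau)\le\frac1{2(2\pi)^d}\iint\log(1+\tau\,a(s,\omega))\,ds\,d\omega,\tag{5}$$
where, with $\rho_s(y)=\rho(y)\vartheta(y-s)$,
$$a(s,\omega)=\langle T\vartheta_{s,\omega},\vartheta_{s,\omega}\rangle=(2\pi)^{-d}\int g(\omega+\zeta)\,|\hat\rho_s(\zeta)|^2\,d\zeta .$$

The function $a$ vanishes for $s$ outside a bounded set. By A1, $g(\omega+\zeta)\le Cg(\omega)(1+|\zeta|)^{d/p}$, while $\hat\rho_s$ decays faster than every power, uniformly in $s$. Consequently $a(s,\omega)\le C|\omega|^{-d/p}$, and
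$$|\omega|^{d/p}a(s,\omega)\to c_0\|\rho_s\|_2^2,\qquad|\omega|\to\infty .$$
Substituting $\omega=\tau^{p/d}\omega'$ in (5) and using dominated convergence, we obtain
$$\limsup_{\tau\to\infty}\tau^{-p}\Lambda_w(\tau)\le b\int\|\rho_s\|_2^{2p}\,ds .$$
As the support of $\vartheta$ shrinks to the origin, the right side tends to $b\int\rho^{2p}$. Together with (3), this proves $\Lambda_w(\tau)\sim b\tau^p\int w^p$.

*Step 3.* De Bruijn's Tauberian theorem [Bingham et al., 1987, Theorem 4.12.9] gives the following. If $V\ge0$ and $-\log Ee^{-\tau V/2}\sim B\tau^p$ as $\tau\to\infty$, with $B>0$ and $0<p<1$, then $-\log\Pr(V\le x)$ is asymptotic to the right side of (4) as $x\to0$. Taking $V=L_w(X)$ proves part 2. $\square$

### 4.2 *Ranks*

Put $\varepsilon_n(a)=\kappa(a/\log n)^\beta$. Part 2 of Proposition 1 says that
$$\Pr\{L_w(X)/\pi\le\varepsilon_n(a)\}=n^{-A(w)/a+o(1)},\qquad a>0.\tag{6}$$
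The top of the ranking is thus decided at the scale $(\log n)^{-\beta}$. We call random scores $\widehat D_1,\dots,\widehat D_n$ *accurate* for a weighting scheme if
$$\max_{i\le n}\Big|\widehat D_i-\int_S D(X_i(s),P_s)\,w(s|O_i)\,ds\Big|=o_P\big((\log n)^{-\beta}\big).$$

**Proposition 2** (Accuracy)**.** *The scores $\mathrm{POVD}_i$ are accurate for $w_\phi$. Moreover,*
$$\max_{i\le n}\Big|\mathrm{UVD}_i-\frac1{\lambda(S)}\int_{O_i}D(X_i(s),P_s)\,ds\Big|=o_P\big((\log n)^{-\beta}\big).$$

**Proof:** By A4, each point of $J_i\triangle O_i$ lies in a cell that meets both $O_i$ and its complement. It is therefore within $h_n$ of $\partial O_i$. By A2, $\lambda(J_i\triangle O_i)\le C_0h_n^\gamma$ for large $n$.

Let $\theta=\min(\alpha,1)/2$. By A1 and Kolmogorov's criterion, the $\theta$-Hölder seminorm of $X$ on $S$ is finite. By Fernique's theorem it has a Gaussian tail. Hence
$$\eta_n:=\max_{i\le n}\sup_{s\in J_i}|X_{i,\mathcal V}(s)-X_i(s)|=O_P\big(h_n^\theta\sqrt{\log n}\big).$$

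Define
$$F_s(u)=\frac1n\sum_i1\{s\in J_i,\ X_i(s)\le u\},\qquad e(s)=\sup_u|F_s(u)-Q(s)\Phi(u)| .$$
Replacing each $J_i$ by $O_i$ changes $\int_S e$ by at most $C_0h_n^\gamma$. After this replacement, apply the Dvoretzky–Kiefer–Wolfowitz inequality to the variables equal to $X_i(s)$ if $s\in O_i$, and to $+\infty$ otherwise. It bounds the mean of the supremum by $Cn^{-1/2}$ for every $s$. Thus
$$\int_S e(s)\,ds=O_P(n^{-1/2}+h_n^\gamma).$$

Letting $u\to\infty$ shows that $|Q_{\mathcal V}-Q|\le e$. Where $Q_{\mathcal V}>0$, the identity
$$Q\,(F_s/Q_{\mathcal V}-\Phi)=(F_s-Q\Phi)+(Q-Q_{\mathcal V})F_s/Q_{\mathcal V}$$
gives $|F_s/Q_{\mathcal V}-\Phi|\le2e/q_0$. So the Kolmogorov distance between $P_{s,n,\mathcal V}$ and $P_s$ is at most $2e(s)/q_0+\eta_n$.

The depth $D$ is 4-Lipschitz for this distance, and $D(\cdot,P_s)$ is 1-Lipschitz. For all $i$ and all $s\in J_i$, therefore,
$$|D(X_{i,\mathcal V}(s),P_{s,n,\mathcal V})-D(X_i(s),P_s)|\le8e(s)/q_0+5\eta_n .$$
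Also,
$$\int_S|\phi(Q_{\mathcal V})1_{J_i}-\phi(Q)1_{O_i}|\le C\int_Se+C_0h_n^\gamma,\qquad\int_{O_i}\phi(Q)\ge G\min_{[q_0,1]}\phi>0 .$$
Both maximal errors are thus $O_P(n^{-1/2}+h_n^\gamma+h_n^\theta\sqrt{\log n})$, which suffices by A4. $\square$

**Theorem 1** (Rank exponents)**.** *Rank the units by scores that are accurate for a weighting scheme. Let $\mathcal O$ be a measurable class of windows with $\Pr(O\in\mathcal O)>0$, and let $A_{\mathcal O}$ be the essential infimum of $A(O)$ on $\{O\in\mathcal O\}$. Let $R_n(\mathcal O)$ be the best rank of a unit with window in $\mathcal O$. Then, in probability,*
$$(\log n)^\beta\Big(\frac12-\max_{i:O_i\in\mathcal O}\widehat D_i\Big)\to\kappa A_{\mathcal O}^\beta,\qquad\frac{\log R_n(\mathcal O)}{\log n}\to1-\frac{A_*}{A_{\mathcal O}} .$$
*The median $\hat\imath$ satisfies $A(O_{\hat\imath})\to A_*$ in probability.*

**Proof:** For $a>0$, let
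$$\pi_n(a)=\Pr\{O\in\mathcal O,\ L_{w(\cdot|O)}(X)/\pi\le\varepsilon_n(a)\}.$$
Condition on $O$. Part 1 of Proposition 1 is uniform in the weight, so $\pi_n(a)\le C_\eta n^{-(1-\eta)A_{\mathcal O}/a}$.

Conversely, the windows in $\mathcal O$ with $A(o)<A_{\mathcal O}+\eta$ have positive probability. Applying (6) to each of them, and then Fatou's lemma, gives $\liminf_n n^{(A_{\mathcal O}+\eta)/a}\pi_n(a)>0$. Hence $\pi_n(a)=n^{-A_{\mathcal O}/a+o(1)}$.

The number $N_n(\mathcal O,a)$ of units for which this event occurs is binomial with mean $n\pi_n(a)$. Markov's and Chebyshev's inequalities give
$$\begin{aligned}&\Pr\{N_n(\mathcal O,a)=0\}\to1&&\text{if }a<A_{\mathcal O},\\ &N_n(\mathcal O,a)=n^{1-A_{\mathcal O}/a+o_P(1)}&&\text{if }a>A_{\mathcal O}.\end{aligned}\tag{7}$$

Let $\widehat N_n(\mathcal O,a)$ count the units with $O_i\in\mathcal O$ and $\frac12-\widehat D_i\le\varepsilon_n(a)$. Fix $0<\eta<a$. By accuracy, this count lies between $N_n(\mathcal O,a-\eta)$ and $N_n(\mathcal O,a+\eta)$ with probability tending to one. So (7) also holds for $\widehat N_n$, which proves the first limit.

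Let $\mathcal W$ be the class of all windows. By the first limit, for small $\eta>0$ and with probability tending to one,
$$\max\{1,\widehat N_n(\mathcal W,A_{\mathcal O}-\eta)\}\le R_n(\mathcal O)\le\widehat N_n(\mathcal W,A_{\mathcal O}+\eta).$$
Apply (7) with $A_{\mathcal W}=A_*$, and let $\eta\to0$. This proves the second limit.

Finally, compare the first limit for $\mathcal W$ with that for $\{o:A(o)\ge A_*+\eta\}$, whenever the latter class has positive probability. The probability that it contains the window of the median tends to zero. $\square$

### 4.3 *Limits of reweighting*

By Theorem 1, complete functions can compete for the median only if $A(S)=A_*$. For a non-uniform weight, a given fragment may have larger effective area than $S$. The next result shows that this cannot hold for all fragments when the weight increases with $Q$, because $Q$ is generated by those same fragments.

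**Proposition 3.** *Suppose that $\Pr(O\ne S)>0$, and put $r=A_*/A(S)$.*

1. *For $w_\phi$ with $\phi$ nondecreasing,*
$$r^{1-p}\le\frac{E[B\,1\{O\ne S\}]}{E[B^p\,1\{O\ne S\}]}<1,\qquad\text{where } B=\frac{\int_O\phi(Q)}{\int_S\phi(Q)} .$$
2. *For every weighting scheme in which $w(\cdot|S)$ is uniform,*
$$r\le\frac{\operatorname{ess\,inf}\lambda(O)}{\lambda(S)}<1 .$$
*The first inequality is an equality when every $w(\cdot|o)$ is uniform on $o$.*

**Proof:** Since $S$ is the closure of an open set and $O$ is closed, $O\ne S$ implies $\lambda(S\setminus O)>0$. Part 2 then follows from $A(o)\le\lambda(o)$, with equality for uniform weights.

For part 1, put $\psi=\phi(Q)$, and let $\mu$ be the probability measure on $S$ with density proportional to $\psi^p$. By Definition 1,
$$\Big(\frac{A(O)}{A(S)}\Big)^{1-p}=\frac{\mu(O)}{B^p}.$$
Thus $\mu(O)\ge r^{1-p}B^p$ almost surely.

The function $\psi^{1-p}$ is a nondecreasing function of $Q$. Fubini's theorem and Chebyshev's association inequality give
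$$E\mu(O)=\int Q\,d\mu\le\frac{\int Q\,\psi^{1-p}\,d\mu}{\int\psi^{1-p}\,d\mu}=EB .$$
On $\{O=S\}$, both $\mu(O)$ and $B$ equal one. Removing this event from both sides leaves
$$r^{1-p}E[B^p1\{O\ne S\}]\le E[\mu(O)1\{O\ne S\}]\le E[B\,1\{O\ne S\}].$$
On $\{O\ne S\}$ we have $0<B<1$, and hence $B<B^p$. $\square$

Part 2 and Theorem 1 settle the choice of weights among schemes that give complete functions their usual IFD. When complete functions have positive probability, the smallest possible rank exponent of the deepest one is exactly $1-\operatorname{ess\,inf}\lambda(O)/\lambda(S)$. Uniform weights attain it.

To pass from windows to errors, we show that no rule can control the part of a function that it does not see.

**Lemma 2.** *For each $\delta>0$ there is $C_\delta$ such that, for every $n$, every selection rule and every $\varepsilon>0$,*
$$\Pr\{\Delta(X_{\hat\imath})\le\varepsilon,\ \lambda(S\setminus O_{\hat\imath})\ge\delta\}\le C_\delta\sqrt\varepsilon .$$

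**Proof:** Choose $t\in(0,1]$ with $C_0t^\gamma<\delta$, and condition on the design. If $\lambda(S\setminus O_i)\ge\delta$, then by A2 some point of $S\setminus O_i$ is at distance more than $t$ from $\partial O_i\cup\partial S$. Such points form an open set. Let $s_i$ be the first of them in a fixed dense sequence. The ball $B(s_i,t)$ lies in $S\setminus O_i$.

Fix a smooth $f$ supported in $B(0,t)$ and equal to one on $B(0,t/2)$. For these units, write $X_i=Y_i+Z_if(\cdot-s_i)$ as in (2). For the other units, put $Y_i=X_i$.

Since $X_i=Y_i$ on $O_i$, the index $\hat\imath$ is determined by the design and $Y_1,\dots,Y_n$. Given these, on the event $\lambda(S\setminus O_{\hat\imath})\ge\delta$, the variable $Z_{\hat\imath}$ still has law $N(0,\|f\|_H^{-2})$.

Suppose that two values $z,z'$ of $Z_{\hat\imath}$ both give $\Delta(X_{\hat\imath})\le\varepsilon$. At each point of $B(s_{\hat\imath},t/2)$, one of $|Y_{\hat\imath}+z|$ and $|Y_{\hat\imath}+z'|$ is at least $|z-z'|/2$. Hence
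$$\lambda(B(0,t/2))\,\chi(|z-z'|/2)^2\le2\pi\lambda(S)\,\varepsilon .$$
Since $\chi(y)\ge\frac12\min(y,1)$ for $y\ge0$, the set of such values has diameter at most $C\sqrt\varepsilon$ when $\varepsilon$ is small. The density of $Z_{\hat\imath}$ is bounded, which proves the claim for small $\varepsilon$. Enlarging $C_\delta$ covers the remaining values. $\square$

**Theorem 2** (Lower bounds for the POVD)**.** *Suppose that $\phi$ is nondecreasing and $\Pr(O\ne S)>0$. Rank the units by $\mathrm{POVD}_i$, or by the exact values $\mathrm{POIFD}(X_i,O_i)$.*

1. *If $\Pr(O=S)>0$, the deepest complete function has rank $n^{1-r+o_P(1)}$, where $r=A_*/A(S)<1$.*
2. *The median $\hat\imath$ is inconsistent. More precisely, there is $C$ such that*
$$\limsup_{n\to\infty}\Pr\{\Delta(X_{\hat\imath})\le\varepsilon\}\le C\sqrt\varepsilon\qquad\text{for all }\varepsilon>0 .$$

**Proof:** Both sets of scores are accurate for $w_\phi$, the first by Proposition 2. Part 1 follows from Proposition 3 and Theorem 1 with $\mathcal O=\{S\}$.

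For part 2, write
$$A(o)=\Big(\int_o\phi(Q)^p\Big)^{1/(1-p)}\Big(\int_o\phi(Q)\Big)^{-p/(1-p)} .$$
For $\lambda(o)\ge G$, both integrals lie in a fixed compact subinterval of $(0,\infty)$. Therefore $|A(o)-A(S)|\le C\lambda(S\setminus o)$.

By Theorem 1 and Proposition 3, $A(O_{\hat\imath})\to A_*<A(S)$ in probability. So there is $\delta>0$ with $\Pr\{\lambda(S\setminus O_{\hat\imath})\ge\delta\}\to1$. Lemma 2 completes the proof. $\square$

### 4.4 *The best possible selection*

**Theorem 3.** *Let $\tilde\imath$ be the index that maximizes $\mathrm{UVD}_i$.*

1. *Every selection rule satisfies*
$$\Delta(X_{\hat\imath})\ge\min_{i\le n}\Delta(X_i)=\{\kappa+o_P(1)\}\Big(\frac{\lambda(S)}{\log n}\Big)^{2\alpha/d}.$$
2. *Suppose that $-\log\Pr\{\lambda(S\setminus O)\le t\}=o(t^{-1/\beta})$ as $t\to0$, which holds whenever $\Pr(O=S)>0$. Then $\Delta(X_{\tilde\imath})/\min_i\Delta(X_i)\to1$ in probability.*
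3. *If $\Pr\{\lambda(S\setminus O)\le t\}>0$ for all $t>0$, then $\tilde\imath$ is consistent. Otherwise no selection rule is consistent.*

**Proof:** Part 1 is the first limit of Theorem 1, applied with $O\equiv S$, uniform weight and the scores $\mathrm{IFD}(X_i)$.

Since $0\le D(\cdot,P_s)\le\frac12$,
$$\mathrm{IFD}(X_i)-\frac{\lambda(S\setminus O_i)}{2\lambda(S)}\le\frac1{\lambda(S)}\int_{O_i}D(X_i(s),P_s)\,ds\le\mathrm{IFD}(X_i).$$
Proposition 2 and the definition of $\tilde\imath$ then give
$$\Delta(X_{\tilde\imath})\le\min_{i\le n}\Big\{\Delta(X_i)+\frac{\lambda(S\setminus O_i)}{2\lambda(S)}\Big\}+o_P\big((\log n)^{-\beta}\big).\tag{8}$$

For part 2, fix $a>\lambda(S)$ and $\eta>0$. By independence, (6) and the hypothesis,
$$\Pr\{\Delta(X)\le\varepsilon_n(a),\ \lambda(S\setminus O)\le\eta(\log n)^{-\beta}\}=n^{-\lambda(S)/a+o(1)} .$$
With probability tending to one, some unit satisfies both inequalities. Insert it in (8), let $a\downarrow\lambda(S)$ and $\eta\downarrow0$, and compare with part 1.

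For part 3, Proposition 1 shows that $\Pr\{\Delta(X)\le t\}>0$ for all $t>0$. Under the stated condition, independence implies that the minimum in (8) tends to zero in probability. If the condition fails, then $\lambda(S\setminus O)\ge\delta$ almost surely for some $\delta>0$, and Lemma 2 applies to every rule. $\square$

## 5 Examples

**Homogeneous missingness.** If $Q$ is constant almost everywhere, every $\phi$ gives uniform weights, and $r=\operatorname{ess\,inf}\lambda(O)/\lambda(S)$. As long as complete functions have positive probability, their proportion does not enter the rank exponent. This gives the example in the Introduction.

**One region that is sometimes hidden.** Let $O=S$ with probability $q\in(0,1)$. Otherwise let $O$ be a fixed regular set $o$ with $\lambda(o)=t\lambda(S)$, where $0<t<1$. With $y=\phi(q)/\phi(1)$,
$$A(o)=t\lambda(S),\qquad A(S)=\lambda(S)\Big\{\frac{t+(1-t)y^p}{(t+(1-t)y)^p}\Big\}^{1/(1-p)} .$$
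For $t=p=1/2$, the rank exponent of the deepest complete function is $2\sqrt y/(1+\sqrt y)^2$. When $q=1/4$, the default weight lowers it from $1/2$ to $4/9$. So the weight can mitigate the effect, as Cavazzutti et al. [2027] suggest, although the exponent stays positive.

If $t>1/2$ and $y\to\infty$, then $A(S)\to(1-t)\lambda(S)<A(o)$. For large $y$, Theorem 1 shows that the median is complete with probability tending to one. The monotonicity of $\phi$ therefore cannot be dropped from Proposition 3 or Theorem 2.

**Fixed tessellations.** Condition A4 requires the cells to shrink. The last result shows that the effect also occurs with fixed cells, and that its exponent is then independent of the weight.

**Proposition 4.** *Assume A1 and A3. Fix $K\ge3$ cells of positive measure and a finite grid with a point in each. Let each unit be measured exactly at the grid points of a nonempty random set of cells, these sets being i.i.d. and independent of the fields. Suppose that all $K$ cells are measured with positive probability, and that the smallest number measured with positive probability is $\ell<K$. Then the POVD rank of the deepest complete function is $n^{1-\ell/K+o_P(1)}$.*

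**Proof:** Let $F_k$ be the distribution function of the $k$-th cell average. Let $U_i$ be the vector of the values $F_k-\frac12$ at the measured averages of unit $i$. Since $g>0$, the $K$ averages have a nondegenerate Gaussian law. Given a set of $j$ measured cells, therefore, $\Pr(|U_i|\le x)\asymp x^j$ as $x\to0$.

Let $F_{k,n}$ be the empirical distribution function of the $n_k$ averages available in cell $k$. The depth of such an average $u$ is
$$\tfrac12-2\{F_{k,n}(u)-\tfrac12\}^2+O(1/n_k).$$
Here $n_k/n$ has a positive limit, $\|F_{k,n}-F_k\|_\infty=O_P(n^{-1/2})$, and the weights converge to positive constants. So there are $c,C>0$ such that, with probability tending to one,
$$c|U_i|^2-n^{-3/4}\le\tfrac12-\mathrm{POVD}_i\le C|U_i|^2+n^{-3/4}\qquad\text{for all }i .$$

The minimum of $|U_i|^2$ over complete units is $n^{-2/K+o_P(1)}$, which dominates $n^{-3/4}$ because $K\ge3$. For $0<t<1/\ell$, the number of units with $|U_i|\le n^{-t}$ is binomial, and equals $n^{1-\ell t+o_P(1)}$. Letting $t$ approach $1/K$ from either side bounds the rank from above and below. $\square$

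## 6 Conclusion and future developments

Under A1–A4, the POVD approximates its population target well on the whole sample, but that target favours windows of small effective area. No nondecreasing weight function removes this preference or makes the median consistent. The unnormalized depth selects optimally when complete functions have positive probability. We propose it only for choosing the median, since it gives low scores to all small fragments and is unsuitable for flagging outliers.

The lower bounds concern rules that return a member of the sample. They do not apply to location estimators that pool the units, such as that of Kalogridis et al. [2026]. They are also compatible with the high rank correlations reported by Cavazzutti et al. [2027], because $n^{1-r}$ is a vanishing fraction of the sample. The limits are logarithmic and may be approached slowly, and we make no claim about the Lake Victoria data.

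Curved supports, measurement noise, the halfspace integrand and very slowly refined tessellations are not covered and remain open.

## References

F. A. Berezin. Covariant and contravariant symbols of operators. *Mathematics of the USSR-Izvestiya*, 6:1117–1151, 1972.

N. H. Bingham, C. M. Goldie, and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

M. Cavazzutti, A. Palummo, E. Arnone, Y. Sun, M. G. Genton, and L. M. Sangalli. Voronoi Depth for functional data over non-convex multidimensional supports. *Journal of Multivariate Analysis*, 217:105727, 2027.

S. Dereich, F. Fehringer, A. Matoussi, and M. Scheutzow. On the link between small ball probabilities and the quantization problem for Gaussian measures on Banach spaces. *Journal of Theoretical Probability*, 16:249–265, 2003.

A. Elías and S. Nagy. Statistical properties of partially observed integrated functional depths. *TEST*, 34:125–150, 2025.

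A. Elías, R. Jiménez, A. M. Paganoni, and L. M. Sangalli. Integrated depths for partially observed functional data. *Journal of Computational and Graphical Statistics*, 32:341–352, 2023.

R. Fraiman and G. Muniz. Trimmed means for functional data. *TEST*, 10:419–440, 2001.

A. Gelman and P. N. Price. All maps of parameter estimates are misleading. *Statistics in Medicine*, 18:3221–3234, 1999.

D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51:1261–1282, 2005.

I. Kalogridis, S. Nagy, and M. Cavazzutti. Robust multidimensional location estimation from discretely sampled functional data. arXiv:2611.36467, 2026.

E. H. Lieb. The classical limit of quantum spin systems. *Communications in Mathematical Physics*, 31:327–340, 1973.

M. Lifshits and A. Nazarov. $L_2$-small deviations for weighted stationary processes. arXiv:1705.00422, 2017.

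M. Lifshits, W. Linde, and Z. Shi. Small deviations of Gaussian random fields in $L_q$-spaces. arXiv:math/0605417, 2006.

R. Y. Liu. On a notion of data depth based on random simplices. *The Annals of Statistics*, 18:405–414, 1990.

S. Nagy and F. Ferraty. Data depth for measurable noisy random functions. *Journal of Multivariate Analysis*, 170:95–114, 2019.

S. Nagy, I. Gijbels, M. Omelka, and D. Hlubinka. Integrated depth for functional data: statistical properties and consistency. *ESAIM: Probability and Statistics*, 20:95–130, 2016.

A. Nazarov and Y. Petrova. $L_2$-small ball asymptotics for Gaussian random functions: a survey. arXiv:2305.08927, 2023.

Y. Sun and M. G. Genton. Functional boxplots. *Journal of Computational and Graphical Statistics*, 20:316–334, 2011.

H. Widom. Asymptotic behavior of the eigenvalues of certain integral equations. *Transactions of the American Mathematical Society*, 109:278–295, 1963.
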